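# Lower bounds for adaptive scalar momentum and an exponential separation from coordinatewise momentum in stochastic non-convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theory for momentum methods with shifted updates requires a stepsize $\lambda$ that is below $1/L$ and, under noise, tends to zero. We study how far these requirements can be relaxed by adapting the momentum weight instead, in the averaging form of the methods. Suppose that a scalar weight is chosen from the observed values and stochastic gradients by any deterministic rule that is invariant under sign changes of the coordinates. Suppose also that the additional short stepsize is at most this weight divided by $L$. For constant $\lambda\le 1/L$ and large $N$, the best dimension-free bound on the smallest squared gradient norm then has exact order
$$\min\Big\{\frac{\Delta}{\lambda N}+\lambda L\sigma^2,\ \frac{L\Delta}{\log(2+\lambda LN)}\Big\}.$$
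Without noise, and with $\lambda L$ above an absolute constant, the best deterministic scalar heavy ball rule has exact rate $L\Delta/\log N$ for large $N$. In contrast, we construct a data-dependent coordinatewise weight with rate $O(\min\{dN^{-1/2},N^{-1/6}\})$ for every constant stepsize. Within this class of rules, vector-valued momentum therefore reduces the iteration complexity from exponential to polynomial.

## 1 Preliminaries

We consider the problem
$$\min_{z\in\mathbb R^d}F(z),\tag{OptPb}$$
where $F$ is possibly non-convex, has an $L$-Lipschitz gradient and has initial gap at most $\Delta$. It is accessed through unbiased stochastic gradients $g_n$ of variance at most $\sigma^2$, evaluated at points $z_n$. We measure performance by
$$\mathcal G_N:=\min_{1\le n\le N}\|\nabla F(z_n)\|^2 .$$

Alecsa [1] introduced a family of methods with two inertial steps, called 2SAGM, and its AMSGrad-type member AAMMSU. For a constant scalar stepsize $\lambda$ and fixed inertial parameters, the main estimate of [1] reads
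$$\mathbb E[\mathcal G_N]=O\Big(\frac{\Delta}{\lambda N}+\lambda L\sigma^2\Big).\tag{Rate}$$
Its hypotheses force $\lambda<1/L$, and its last term vanishes only if $\lambda\to0$.

The same paper suggests two further directions. One is to keep the stepsize non-adaptive and to put the adaptivity into the inertial coefficients. The other is to let the momentum weight $\mu_n$ be a vector. We ask whether an adaptive weight can improve on (Rate) when the stepsize is given. The answer depends on whether $\mu_n$ is a scalar or a vector.

### 1.1 Related works

**Lower bounds for stochastic gradient methods.** Ghadimi and Lan [2] proved (Rate) for SGD. Drori and Shamir [4] showed that the tuned rate $N^{-1/2}$ is optimal for SGD, even when the stepsizes are deterministic functions of norms and inner products of past data. Arjevani et al. [5] obtained this order for all algorithms. These lower bounds do not exclude that momentum attains $N^{-1/2}$ with a constant stepsize.

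The closest earlier work is [4]. We borrow two of its ideas: placing the noise in a new coordinate at every step, and raising the objective between query points. Its construction uses the fact that SGD completes each noise displacement in one step. Momentum can release that displacement arbitrarily slowly, so we need a different construction.

**Momentum as averaging.** The scheme below is the one of Ghadimi and Lan [3]. Its heavy ball case was studied in [6, 7] and is a special case of Schedule-Free SGD [8]. Brown [9] obtained a non-convex upper bound of order $1/\log N$ for uniform averaging. Limitations of momentum are known for stochastic least squares [10], for deterministic convex problems [11, 12], and for the last iterate of clipped methods [13]. We are not aware of an earlier lower bound of order $1/\log N$ for data-dependent momentum.

**Coordinatewise momentum.** Xie et al. [14] proposed parameter-wise inertia as a substitute for adaptive learning rates. Cautious optimizers [15] suppress the coordinates in which the update and the gradient disagree. Error feedback [16] stores the unexecuted part of an update. Our vector rule combines the last two ideas with mini-batching. Its guarantee for arbitrary stepsizes and its separation from scalar rules are, to our knowledge, new.

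| Articles | Momentum weight | Stepsize | Result for $\mathbb E[\mathcal G_N]$ |
|---|---|---|---|
| Drori & Shamir [4] | none | adaptive | $\Omega(N^{-1/2})$ |
| Alecsa [1] | scalar, prescribed | of order $N^{-1/2}$ | $O(dN^{-1/2})$ |
| Corollary 4 | scalar, adaptive, under (R1)–(R2) | constant, at most $1/L$ | $\Theta(1/\log N)$ |
| Theorem 7 | vector, adaptive | any constant | $O(\min\{dN^{-1/2},N^{-1/6}\})$ |

*Table 1: Rates in the stochastic non-convex setting.*

### 1.2 Notations

The norm is Euclidean and $\odot$ is the entrywise product. Absolute values, quotients and inequalities between vectors are also entrywise. The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $a\asymp b$ when $cb\le a\le Cb$.

### 1.3 Organization of the paper

Section 2 defines the methods and Section 3 lists the assumptions. Section 4 contains the lower bounds and shows that they are attained. Section 5 presents the coordinatewise rule, and Section 6 concludes. All proofs are in the Appendix.

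### 1.4 The proposed construction

The hard objective is built in the following steps.

- We answer the queries with unit gradients that rotate in a plane while the iterate advances in other directions. The total descent during such a rotation is bounded, however long it lasts.
- The method can end a rotation by enlarging its momentum by a constant factor. The descent is therefore logarithmic, apart from a term that measures how much momentum has been released.
- In separate coordinates, the noise drives the iterate out of a sequence of logarithmic wells. An angular momentum inequality shows that the height gained offsets that term.
- The trajectory never returns close to itself, so the answers extend to a smooth function with a logarithmic gap.

## 2 Shifted updates seen as averaging methods

Starting from $z_1=w_1=0$, we consider
$$\begin{cases}w_{n+1}=w_n-\lambda_ng_n,\\ z_{n+1}=(1-\mu_n)\odot(z_n-h_ng_n)+\mu_n\odot w_{n+1}.\end{cases}\tag{MM}$$
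We call $\lambda_n>0$ the *stepsize*, $h_n\in[0,\lambda_n]$ the *short stepsize*, and $\mu_n$ the *momentum weight*. The weight lies in $[0,1]$ in the scalar case and in $[0,1]^d$ in the vector case. Each gradient contributes $-\lambda_ng_n$ to $w$, and the weights decide when this contribution reaches $z$.

For $h_n=0$ and positive scalar weights, (MM) is the heavy ball method
$$z_{n+1}=z_n+\frac{\mu_n(1-\mu_{n-1})}{\mu_{n-1}}(z_n-z_{n-1})-\mu_n\lambda_ng_n .$$

The method 2SAGM of [1] has the same recursion for $w_n$, together with
$$z_n=(1-\tilde\gamma_n)\theta_n+\tilde\gamma_nw_n,\qquad \theta_{n+1}=(1-\mu_n)\theta_n+\mu_nw_n-\alpha_ng_n .$$
Take scalar coefficients, $\theta_1=w_1$ and $0\le\alpha_n\le\lambda_n$. If $\tilde\gamma_n=\mu_n$, as in [3], this is (MM) with $h_n=\alpha_n$ and weight $\mu_{n+1}$. If the shift is a constant $\tilde\gamma\in[\mu_n,1)$, as in AAMMSU, then
$$w_{n+1}-z_{n+1}=(1-\mu_n)(w_n-z_n)-(1-\tilde\gamma)(\lambda_n-\alpha_n)g_n .$$
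This is (MM) with $h_n$ defined by $(1-\mu_n)(\lambda_n-h_n)=(1-\tilde\gamma)(\lambda_n-\alpha_n)$.

A *rule* consists, in each dimension, of deterministic measurable maps that select $\lambda_n$ from $(F(z_k),g_k)_{k<n}$ and select $(h_n,\mu_n)$ from $(F(z_k),g_k)_{k\le n}$. It may use $L,\Delta,\sigma$ and $N$. It need not be continuous, and its weights need not be monotone.

## 3 The assumptions setting

An *admissible problem* satisfies the following conditions, where $\mathcal F_n$ is the history before $g_n$ is drawn.

> **(A1)** $F(0)-\inf F\le\Delta$.
>
> **(A2)** $\nabla F$ is $L$-Lipschitz.
>
> **(A3)** $g_n=\nabla F(z_n)+\xi_n$, with $\mathbb E[\xi_n\mid\mathcal F_n]=0$ and $\mathbb E[\|\xi_n\|^2\mid\mathcal F_n]\le\sigma^2$.

The stochastic lower bound uses two conditions on the rule.

> **(R1)** $Lh_n\le\mu_n$ for every $n$.
>
> **(R2)** The coefficients do not change if the sign of one coordinate is reversed in all observed gradients.

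Condition (R1) holds for every heavy ball rule, and whenever $L\lambda_n\le\mu_n$. Some such condition is necessary: with $\mu_n\equiv0$, (MM) is SGD with stepsize $h_n$, and $\lambda_n$ plays no role.

Condition (R2) holds for prescribed schedules. It also holds for rules based on function values, norms, inner products or squared gradient entries.

## 4 Limits of the convergence guarantees

Our first result shows that scalar momentum needs exponential time to pass below the order of the noise term in (Rate).

**Theorem 1.** *Let $L,\Delta,\sigma>0$, $N\ge1$ and $d\ge6N$. Consider a scalar rule satisfying (R1) and (R2), with $0<\underline\lambda\le\lambda_n\le\overline\lambda\le1/L$. There is an admissible problem on $\mathbb R^d$, with independent additive noise, on which almost surely $\|g_n\|\le2\sigma$ for all $n\le N$ and*
$$\mathcal G_N\ge c\min\Big\{\underline\lambda L\sigma^2,\ \frac{L\Delta}{\log(2+\overline\lambda LN)}\Big\}.\tag{1}$$

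In particular, the bounded gradient assumption of [1] does not help. The next result concerns the upper limit on the stepsize. It needs neither noise nor (R2).

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Let $\lambda\ge C_0/L$ and $d\ge\lambda LN$. For every scalar rule with $\lambda_n\equiv\lambda$ and $h_n\equiv0$, there is an admissible noiseless problem on $\mathbb R^d$ with*
$$\mathcal G_N\ge \frac{cL\Delta}{\log(\lambda LN)}.$$

The logarithmic rate is attained by a prescribed schedule.

**Proposition 3.** *Let $\lambda_n\equiv\lambda>0$ and $h_n\equiv0$, and let $B$ be an integer with $1/(\lambda L)\le B\le N$. Divide the iterations into blocks of lengths $B_k=4^{k-1}B$. Set $\mu_n=1/(2L\lambda B_k)$ at the last step of block $k$, and $\mu_n=0$ otherwise. On every admissible problem,*
$$\mathbb E[\mathcal G_N]\le C\,\frac{L\Delta+\sigma^2/B}{\log(1+N/B)}.$$

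The *minimax error* of a class of rules is the infimum over that class of the supremum of $\mathbb E[\mathcal G_N]$ over all dimensions and admissible problems.

**Corollary 4.** *Let $\lambda_n\equiv\lambda$.*

*(i) If $\lambda\le1/L$ and $N\ge\max\{1/(\lambda L),\ \lambda\sigma^4/(L\Delta^2)\}$, the minimax error of the scalar rules satisfying (R1) and (R2) is*
$$\asymp\min\Big\{\frac{\Delta}{\lambda N}+\lambda L\sigma^2,\ \frac{L\Delta}{\log(2+\lambda LN)}\Big\}.$$

*(ii) If $\sigma=0$ and $C_0\le\lambda L\le N$, the minimax error of the scalar rules with $h_n\equiv0$ is $\asymp L\Delta/\log N$.*

Prescribed vector weights do not escape Theorem 1, even with the AMSGrad scaling of [1]. This scaling replaces $g_n$ by $\varepsilon g_n/(\varepsilon+\sqrt{v_n})$, where $\varepsilon>0$ and $v_n$ is the running maximum of exponential averages of squared gradients.

**Corollary 5.** *Prescribe stepsizes $\lambda_n$ as in Theorem 1. For each coordinate $i\ge1$, prescribe coefficients $\mu_{n,i}\in[0,1]$ and $0\le h_{n,i}\le\min\{\lambda_n,\mu_{n,i}/L\}$. With or without the AMSGrad scaling, (1) holds almost surely on an admissible problem in some dimension.*

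## 5 An example of adaptive coordinatewise momentum

**Example 6.** Let $\lambda_n\equiv\lambda>0$ be arbitrary, let $h_n\equiv0$, and fix an integer $B\ge1/(\lambda L)$. Divide the iterations into blocks of length $B$, and set $\mu_n=0$ except at the last step of each block. At such a step, let $\bar g$ be the mean stochastic gradient of the block and put
$$z_{n+1}=\operatorname{Proj}_{[z_n,\,w_{n+1}]}\big(z_n-\bar g/L\big).\tag{BoxRule}$$
Here $[z_n,w_{n+1}]$ is the coordinate box with these opposite corners. Every point of this box is given by (MM) for some $\mu_n\in[0,1]^d$. The rule is deterministic and satisfies (R1) and (R2).

**Theorem 7.** *Let $K=\lfloor N/B\rfloor\ge1$. On every admissible problem in $\mathbb R^d$, Example 6 satisfies*
$$\mathbb E[\mathcal G_N]\le34\min\{d,\,3K^{2/3}\}\Big(\frac{L\Delta}{K}+\frac{\sigma^2}{B}\Big).$$

For $N\ge(\lambda L)^{-2}$, the choice $B=\lceil\sqrt N\rceil$ gives
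$$\mathbb E[\mathcal G_N]\le C(L\Delta+\sigma^2)\min\{dN^{-1/2},N^{-1/6}\}.$$
This recovers the order $dN^{-1/2}$ of [1] without decreasing the stepsize. For $\sigma=0$ and $\lambda\ge1/L$, the choice $B=1$ gives $CL\Delta\min\{d/N,N^{-1/3}\}$.

Combining Theorem 7 with Corollary 4 gives the separation.

**Corollary 8.** *Fix $L,\Delta,\sigma>0$ and a constant stepsize $\lambda\le1/L$, and consider rules satisfying (R1) and (R2). As $\delta\to0$, the best scalar rule needs $\exp(\Theta(L\Delta/\delta))$ iterations to guarantee $\mathbb E[\mathcal G_N]\le\delta$ in all dimensions. Example 6 needs $O(\delta^{-6})$ iterations.*

## 6 Conclusions

### 6.1 Findings

Under (R1) and (R2), no scalar momentum rule improves the order of (Rate) until $L\Delta/\log(2+\lambda LN)$ falls below it. Prescribed vector weights obey the same logarithmic barrier. Weights that are both coordinatewise and data-dependent give a polynomial rate. The extension to vector-valued $\mu_n$ proposed in [1] thus changes the complexity of the method.

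### 6.2 Research limitations

- The lower bounds concern deterministic rules of the form (MM). They do not cover randomized rules or restarts that overwrite $w_n$.
- The hard problem depends on the rule and on $N$, and its dimension grows with $N$. As in [4], the noise is not identically distributed.
- We do not claim that the exponents in Theorem 7 are optimal. Example 6 uses $L$ and has not been tested numerically.

### 6.3 Recommendations for future research

It remains to determine the best dimension-free exponent for vector weights, and whether Theorem 1 extends to randomized rules.

## 7 Appendix

Throughout, we write
$$\Lambda_n=\sum_{k\le n}\lambda_k,\qquad \varphi(P,\mu)=\log\frac{1+P}{1+(1-\mu)P}.$$
The function $\varphi$ is nondecreasing in $P\ge0$.

### 7.1 An extension lemma

Call finitely many triples $(x_i,f_i,G_i)$ *$M$-compatible* if, for all $i,j$,
$$\|G_i-G_j\|\le M\|x_i-x_j\|,\qquad |f_j-f_i-\langle G_i,x_j-x_i\rangle|\le M\|x_i-x_j\|^2 .$$
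The following fact is known. We prove it with the formula of [17].

**Lemma 9.** *For $M$-compatible data there is a function $\Phi$ with $8M$-Lipschitz gradient such that $\Phi(x_i)=f_i$, $\nabla\Phi(x_i)=G_i$ and $\inf\Phi\ge\min_i\big(f_i-\|G_i\|^2/(16M)\big)$.*

*Proof.* Put $l_i(x)=f_i+\langle G_i,x-x_i\rangle$ and $q_i^\pm=l_i\pm4M\|x-x_i\|^2$. With $a=\|x-x_i\|$ and $b=\|x-x_j\|$,
$$l_j(x)-l_i(x)\le M(a+b)^2+M(a+b)b\le4M(a^2+b^2).$$
Hence $q_j^-\le q:=\min_iq_i^+$ for every $j$.

Let $\Psi$ be the convex envelope of $q+4M\|\cdot\|^2$, and let $\Phi=\Psi-4M\|\cdot\|^2$. The conjugate of $\Psi$ is a maximum of $1/(16M)$-strongly convex quadratics. Thus $\Psi$ is convex with $16M$-Lipschitz gradient, so $\nabla\Phi$ is $8M$-Lipschitz.

Both $q_j^-+4M\|\cdot\|^2$ and $\inf q+4M\|\cdot\|^2$ are convex minorants of $q+4M\|\cdot\|^2$. Therefore $q_j^-\le\Phi\le q_j^+$ and $\Phi\ge\inf q$, which gives the remaining claims. ∎

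### 7.2 A trajectory with slow descent

**Lemma 10.** *Suppose that scalar coefficients with $h_n\le1/20$ are revealed one step at a time. Before step $n$ one can choose a unit vector $u_n$ and a number $f_n$, with $f_1=0$, using at most $4+\Lambda_N$ coordinates in total, so that the following holds. Let $(x_n,w_n)$ be the iterates of (MM) with $g_n=-u_n$, and put $p_n=w_n-x_n$ and $P_n=\|p_n+(\lambda_n-h_n)u_n\|$.*

*(a) $\langle u_n,p_n\rangle\ge-\|p_n\|/2$.*

*(b) For $m<n$, let $\ell=\sum_{k=m}^{n-1}(h_k+\mu_kP_k)$ and $D=\|x_n-x_m\|$. Then $\|u_n-u_m\|\le\ell\le90D+D^2$. The data $(x_n,f_n,-u_n)$ are $10^4$-compatible.*

*(c) $-f_{n+1}\le C\Big(\log(2+\Lambda_n)+\sum_{k\le n}\big[h_k+\varphi(P_k,\mu_k)\big]\Big)$.*

*Proof.* **Step I: construction.** Split iteration $n$ into three operations on $(x,p)$.

- The *kick* adds $(\lambda_n-h_n)u_n$ to $p$.
- The *push* moves $x$ by $h_nu_n$ and leaves $p$ fixed.
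- The *slide* follows $\dot x=p$, $\dot p=-p$ for time $-\log(1-\mu_n)$. Its length is $\mu_nP_n$.

The point $x$ traces a polygon of length at most $\Lambda_N$. We define a unit vector $u$ along this polygon and put $f=-\int\langle u,dx\rangle$. Then $u_n$ and $f_n$ are the values of $u$ and $f$ at the start of iteration $n$.

Take distinct coordinate vectors $b_j,e_j,e_j'$ for $j\ge1$. Let $E_j=\operatorname{span}(e_j,e_j')$, and let $O_j$ be the span of $b_1,\dots,b_j$ and $E_1,\dots,E_{j-1}$. The construction proceeds in stages. During stage $j$, let $A$ be the norm of the projection of $p$ on $O_j$, and let $v$ be its projection on $E_j$. The stage has four parts.

1. *Run.* Keep $u=b_j$ for arclength $200$.
2. *First turn.* Rotate $u$ to $e_j$ along a quarter circle, at unit speed in arclength.
3. *Loop.* Keep $u$ fixed during pushes. During slides, rotate it in $E_j$ with angular velocity $\dot\psi=A$. End the loop as soon as $\|v\|>A/2$, possibly at once, or as soon as the pushes within it have total length $1$.
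4. *Second turn.* Rotate $u$ to $b_{j+1}$ along a quarter circle, at unit speed in arclength.

Since $A\le\|p\|$, the vector $u$ is $1$-Lipschitz in arclength. At most $1+\Lambda_N/200$ stages begin, which gives the bound on the number of coordinates.

Let $a$ be the unit direction of the projection of $p$ on $O_j\cap b_j^\perp$ at the start of stage $j$. Here and below, the direction of a zero vector is zero. Later operations only multiply this projection by nonnegative factors.

Let $\tilde u\in E_j$ equal $e_j$ before loop $j$, equal $u$ during it, and keep its last value afterwards. Throughout stage $j$ and run $j+1$, the vector $u$ is a nonnegative combination of $b_j,\tilde u,b_{j+1}$, and
$$p=\beta_1a+\beta_2b_j+\beta_3\tilde u+\beta_4b_{j+1}+v',\qquad \beta_i\ge0,\quad v'\in E_j,\quad\|v'\|\le\tfrac12\sqrt{\beta_1^2+\beta_2^2}.\tag{2}$$
Indeed, take $v'=0$ before the loop, and also if the loop ends at once. Take $v'=v$ during the loop. A kick that ends the loop, and all later kicks, only increase $\beta_3$ and $\beta_4$. Slides scale all terms equally.

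Formula (2) gives $\langle u,p\rangle\ge-\|v'\|\ge-\|p\|/2$, which is (a).

**Step II: descent in one stage.** In a loop, write $u=(\cos\psi,\sin\psi)$ and $u^\perp=(\sin\psi,-\cos\psi)$. While $A>0$, put $\zeta=v/A$. During a slide $\zeta$ is constant, so
$$\langle u,\dot x\rangle=\langle u,\zeta\rangle\dot\psi=\frac{d}{dt}\langle u^\perp,\zeta\rangle .$$
Kicks are parallel to $u$, so they leave $\langle u^\perp,\zeta\rangle$ unchanged. Pushes also leave it unchanged. As $\|\zeta\|\le1/2$, the slides in any initial part of a loop lower $f$ by at most $1$. If $A$ becomes zero, no further sliding occurs in that loop.

Hence any initial part of a stage lowers $f$ by at most $200+\pi+2<206$.

**Step III: the number of stages.** The quantity $A$ does not decrease at kicks or at changes of stage. In slide $k$, $\log(1+A)$ decreases by at most $\varphi(P_k,\mu_k)$. Also $A\le\Lambda_n$ up to step $n$. The total variation of $\log(1+A)$ up to that step is therefore at most
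$$\log(1+\Lambda_n)+2\sum_{k\le n}\varphi(P_k,\mu_k).\tag{3}$$

Consider the disjoint periods from the start of loop $j$ to the end of run $j+1$. At most $\sum_{k\le n}h_k$ of them contain pushes of total length at least $1$.

In any other completed period, the loop ends with $\|v\|>A/2$. At that moment $\langle u,v\rangle\ge0$, because either $v$ is a positive multiple of $e_j=u$, or a kick along $u$ has just increased $\|v\|$. Later kicks therefore do not decrease $\|v\|$. So the change of stage multiplies $A$ by at least $\sqrt5/2$. There are three cases.

- If $A\ge1$ just before the change, $\log(1+A)$ increases by an absolute constant.
- If $A<1$ at that time and $A$ reaches $2$ by the end of the run, the same is true.
- Otherwise $\|p\|=A\le2$ throughout the run. Its slides have total length at least $199$, so $\log(1+A)$ decreases by at least $199/3$ during them.

Each such period thus contributes an absolute constant to the variation bounded in (3). Together with Step II, this proves (c).

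**Step IV: long arcs.** Take an arc of length $\ell$ and chord length $D$ that starts in stage $j$ and ends in stage $j'$. If it contains $k$ complete runs, it meets at most $k+2$ stages.

For $j\le i<j'$, let $\nu_i$ be the direction of the projection of $p$ on $E_i$ at the end of stage $i$. This projection is afterwards only scaled by nonnegative factors. Put
$$V=a+\sum_{i=j}^{j'}b_i+\sum_{i=j}^{j'-1}\nu_i,\qquad\|V\|^2\le2(k+2).$$
During stage $i$, the inner product of $V$ with the projection of $p$ on $O_i$ is a sum of norms of orthogonal components. It is therefore at least $A$.

It follows that $\langle V,x\rangle$ grows at rate at least $1/3$ in arclength on slides in runs and loops. The same holds on pushes that start in a run.

What remains of a stage lies in its two turns, the pushes within its loop, and one push entering its run. These have total length at most $5$. There the rate is at least $-1$, since only the component in a single plane $E_i$ can contribute negatively. Consequently,
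$$\sqrt{2(k+2)}\,D\ge\ell/3-7(k+2).\tag{4}$$

If $k\ge1$, then $k+2\le3\ell/200$. The right side of (4) is then at least $\ell/5$, and $\ell\le D^2$ follows. If $k=0$, then (4) gives $\ell\le6D+42$.

**Step V: arcs without a complete run.** Such an arc lies in stage $j$ and run $j+1$.

Suppose first that the loop rotates $u$ by an angle at least $1$ on the arc. The slides increase $\langle a+b_j,x\rangle$ by at least $1$. Only a push entering run $j$ can decrease this quantity, and by at most $1/20$. Hence $D\ge1/2$, and $\ell\le6D+42\le90D$.

Otherwise, fix a value $\bar u$ of $\tilde u$ on the arc. Then $\langle\bar u,\tilde u\rangle\ge1/2$ throughout the arc. Put $V'=a+b_j+\bar u+b_{j+1}$, so that $\|V'\|\le2$. By (2),
$$\langle V',p\rangle\ge\tfrac12\Big(\sqrt{\beta_1^2+\beta_2^2}+\beta_3+\beta_4\Big)\ge\|p\|/3 .$$
Moreover $\langle V',u\rangle\ge1/2$, and the direction of a push is within $1/20$ of the current $u$. Thus $\langle V',x\rangle$ grows at rate at least $1/3$ on the whole arc, and $\ell\le6D$.

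In all cases $\ell\le90D+D^2$. Finally, for either order of $m$ and $n$,
$$\|u_n-u_m\|\le\min\{\ell,2\},\qquad|f_n-f_m+\langle u_m,x_n-x_m\rangle|\le\min\{\ell^2/2,\,2\ell\}.$$
We have $\ell\le91D$ when $D\le1$, and $\ell\le91D^2$ when $D\ge1$. This gives the compatibility in (b). ∎

### 7.3 Ascent produced by the noise

Define $m_1=\lambda_1$ and $m_{n+1}=(1-\mu_n)m_n+\lambda_{n+1}$, and put
$$\chi_n=\log\frac{1+m_n}{1+m_n-\lambda_n},\qquad\mathcal C_n=\sum_{k\le n}\chi_k .$$
Note that $\lambda_n/(1+m_n)\le\chi_n\le\lambda_n$. Telescoping gives
$$\sum_{k\le n}\varphi(m_k,\mu_k)\le\mathcal C_n,\qquad\sum_{k=a}^b\chi_k\le\log\Big(1+\sum_{k=a}^b\lambda_k\Big)+\sum_{k=a}^{b-1}\log\frac1{1-\mu_k}.\tag{5}$$

**Lemma 11.** *Suppose that scalar coefficients with $\lambda_n\le1/20$ and $h_n\le\mu_n/20$ are revealed one step at a time. There is a function $T:\mathbb R^N\to[0,\infty)$, even in every coordinate and with $1$-Lipschitz gradient, with the following property. Let $y_n$ be the iterates of (MM) with $g_n=\nabla T(y_n)-\lambda_n^{-1/2}\mathbf e_n$, where $\mathbf e_n$ is the $n$th coordinate vector. Then $T(y_n)$ and $\nabla T(y_n)$ are determined before step $n$, $\|\nabla T(y_n)\|\le1$, and*
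$$T(y_{n+1})\ge c\,\mathcal C_n-C\log(2+\Lambda_n).$$

*Proof.* **Step I: construction.** Fix a smooth nondecreasing function $\varpi$ that equals $0$ on $[0,1]$ and $1$ on $[2,\infty)$. Put
$$U(r)=c_2\sum_{k\ge0}\varpi(4^{-k}r),\qquad\kappa(r)=U'(r)/r .$$
Let $t_0=10^{10}$, and let $c_1\le1/24$ be a small constant fixed in Step II. Choose $c_2>0$ so small that $(1+r^2)\kappa(r)\le c_1$ and $|U''|\le1$. Then $U(\|\cdot\|)$ has $1$-Lipschitz gradient. Since $\kappa=0$ for $r\le1$, we also have $\kappa r\le c_1\min\{1,r^2\}$.

We divide the steps, and the corresponding coordinates $\mathbf e_n$, into consecutive blocks. Each block contributes to $T$ a radial function of its own coordinates. For the block that is currently open, this function is $U(\|\cdot\|)$.

Let $y,w$ be the components of the two iterates in the open block. Both start at zero. Write
$$r=\|y\|,\quad\rho=1+r^2,\quad W=\|w\|,\quad q=\langle y,w\rangle,\quad J=r^2W^2-q^2,$$
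$$S(y,w)=J+12\rho q+W+1 .$$
The *age* of the block is the sum of its stepsizes so far. Its *level* $R$ is the least number in $\{4,4^2,\dots\}$ that exceeds all its radii so far. One step reads
$$\theta=(1-h\kappa)y+h\lambda^{-1/2}\mathbf e,\qquad w^+=w-\lambda\kappa y+\lambda^{1/2}\mathbf e,\qquad y^+=(1-\mu)\theta+\mu w^+,$$
where $\mathbf e$ is orthogonal to $y$ and $w$. A superscript $+$ denotes a value after the step.

We *close* the block after this step if $R^+>R$ and at least one of the following holds before the step:

- its age is below $t_0$;
- $S<300(R^+)^4$.

Its contribution then becomes $U(\min\{\|\cdot\|,R^+/4\})$, and a new block opens. The function $U$ is constant on $[R^+/8,R^+/4]$, so smoothness is preserved. All earlier radii are below $R^+/4$, so earlier answers are preserved too.

A closed block stays in the flat region. To see this, note that at the closing step $\mu>0$, $r^+\ge R^+/4>r$, and
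$$\|\theta\|^2\le r^2+h\le(r^+)^2+\mu/20 .$$
The convex function $t\mapsto\|(1-t)\theta+tw^+\|^2$ therefore has derivative at least $-1/20$ at $t=\mu$. Every point of the segment from $y^+$ to $w^+$ thus has squared norm at least $(R^+/4)^2-1/20\ge(R^+/8)^2$. The block receives no further noise, so by induction its iterates remain on that segment. It contributes zero gradient and the constant value
$$c_2\log_4(R^+/4)\ge c\log R^+.\tag{6}$$

**Step II: an invariant.** We claim that an open block of age at least $t_0$ satisfies
$$S\ge\max\{W,300R^4\},\tag{7}$$
and that each further step that does not close it satisfies
$$(1-\mu)S^+\ge\sqrt{S^2+\lambda}.\tag{8}$$

When the age $t$ of an open block first reaches $t_0$, we have $R=4$ and $t\le t_0+1$. Both $y$ and $w$ are combinations of the vectors $-g_k$ with coefficients in $[0,\lambda_k]$. Their noise parts have nonnegative entries and norms at most $\sqrt t$, with equality for $w$. Their gradient parts have norms at most $c_1(t_0+1)$. For a sufficiently small absolute $c_1$, it follows that $W\ge300\cdot4^4$ and $12\rho q\ge-1$. This gives (7) initially.

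Now assume (7), and consider a step that does not close the block. Then $S\ge300(R^+)^4$. If $W<8R^+$, we would have $S\le(64+192+9)(R^+)^4$. Hence $W\ge8R^+\ge32$, and in particular $|q|\le W^2/8$.

Let primes denote the values at $(\theta,w^+)$. Direct expansion gives
$$J'=(1-h\kappa)^2J+\lambda^{-1}\|\lambda y-hw\|^2\ge J+\lambda r^2-hW^2,$$
$$q'=(1-h\kappa)(q-\lambda\kappa r^2)+h,\qquad|q'|\le W^2/4,\qquad|\rho'-\rho|\le h .$$
Using $\rho\kappa\le c_1$, we obtain $\rho'q'\ge\rho q-c_1\lambda r^2-hW^2/2$. Therefore
$$S'\ge S+(W^+-W)+\lambda r^2/2-7hW^2.\tag{9}$$

Next, move from $\theta$ to $y^+$ along $\dot y=w^+-y$. On this segment $r\le R^++1\le W^+/4$. In particular $\mu<1$, and the motion takes time $-\log(1-\mu)$. Along it,
$$\dot S=-2J+12\big[\rho\,((W^+)^2-q)+2q(q-r^2)\big].$$
Here $J\le\rho(W^+)^2$, $|q|\le(W^+)^2/4$ and $2q(q-r^2)\ge-r^4/2\ge-\rho(W^+)^2/32$. It follows that $\dot S\ge6\rho(W^+)^2$ and $S\le5\rho(W^+)^2$. Thus $\dot S\ge S+(W^+)^2$, and integration gives
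$$(1-\mu)S^+\ge S'+\mu(W^+)^2 .$$

Since $h\le\mu/20$ and $(W^+)^2\ge W^2/2$, the last term absorbs the negative term in (9). Returning to the values before the step, we get
$$(1-\mu)S^+\ge S-W+W^++\lambda r^2/2 .$$
The right side is at least $W^+$, because $S\ge W$. Also $W^+\ge\sqrt{W^2+\lambda}-c_1\lambda r^2$, so the right side is at least
$$S+\sqrt{W^2+\lambda}-W\ge\sqrt{S^2+\lambda}.$$
This proves (8) and preserves (7).

**Step III: comparison with $\mathcal C_n$.** The steps of a block taken at age below $t_0$ contribute at most $t_0+1$ to $\sum\chi_k$.

Let $a$ be its first step taken at age at least $t_0$. Let $b\ge a$ be a step of the block, and let $S$ be the value before step $b$. By (8),
$$S^2\ge1+\sum_{k=a}^{b-1}\lambda_k,\qquad S\ge\prod_{k=a}^{b-1}(1-\mu_k)^{-1}.$$
By (5), the block contributes at most $t_0+2+3\log S$ to $\sum\chi_k$ up to step $b$.

For a closed block, the total contribution is therefore at most $C\log R^+$. By (6), this is at most a constant multiple of the value of the block.

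For the open block, step $b$ did not close it, so $W\ge8R$. Hence $S\le W^4\le(\sqrt{\Lambda_n}+\Lambda_n)^4$, and its contribution is at most $C\log(2+\Lambda_n)$. Summing over the blocks proves the lemma. ∎

### 7.4 Proof of Theorem 1

Put $L_0=16\cdot10^4$ and $L'=L/L_0$. For a scale $\tau>0$ specified below, we seek
$$F(z)=\frac{\tau^2}{L'}\,\Phi(L'z/\tau),\tag{10}$$
where $\nabla\Phi$ is $L_0$-Lipschitz. In the variables of $\Phi$, both stepsizes are multiplied by $L'$. We use these normalized stepsizes until the last step of the proof. They satisfy the hypotheses of Lemmas 10 and 11.

**Step I: a simulated run.** Run both constructions on disjoint sets of coordinates. Together they need at most $N+4+N/20\le6N$ coordinates. For an absolute constant $\eta\in(0,1]$, give the rule the value and stochastic gradient
$$\eta^2f_n+T(y_n),\qquad\big(-\eta u_n,\ \nabla T(y_n)-\lambda_n^{-1/2}\mathbf e_n\big).$$
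This is possible because $\lambda_n$ is selected before $g_n$ is observed. The resulting iterates are $(\eta x_n,y_n)$.

By induction, $P_k\le m_k$. If $m_k\le1$, then $h_k\le\lambda_k\le2\chi_k$. If $m_k>1$, then $h_k\le\mu_k\le2\varphi(m_k,\mu_k)$. So Lemma 10(c) and (5) give
$$-f_{n+1}\le C\big(\log(2+\Lambda_n)+\mathcal C_n\big).$$
For small enough $\eta$, Lemma 11 cancels the term $\mathcal C_n$. We obtain
$$\eta^2f_n+T(y_n)\ge-C\log(2+\Lambda_N)\qquad(n\le N).\tag{11}$$

**Step II: extension.** For every $n\le N$ and every diagonal sign matrix $\Omega$ on $\mathbb R^N$, take the triple
$$\big((\eta x_n,\Omega y_n),\ \ \eta^2f_n+T(y_n),\ \ (-\eta u_n,\Omega\nabla T(y_n))\big).$$
These data are $10^4$-compatible, by Lemma 10(b) and the smoothness and evenness of $T$. Their gradients have norms in $[\eta,2]$. Lemma 9 and (11) give an interpolant $\Phi$ with $\Phi(0)-\inf\Phi\le C\log(2+\Lambda_N)$.

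**Step III: the noise.** Let $\omega_1,\dots,\omega_N$ be independent uniform signs. Use the noise $(0,-\omega_n\lambda_n^{-1/2}\mathbf e_n)$, where the $\lambda_n$ are the deterministic numbers of the simulated run.

Put $\Omega=\operatorname{diag}(\omega_1,\dots,\omega_N)$. By induction, the actual run is the reflection of the simulated run by $\Omega$. Indeed, the observed values agree and the observed gradients are reflected, so (R2) gives the same coefficients. All gradient norms at the iterates therefore lie in $[\eta,2]$.

**Step IV: the scale.** Return to the original stepsizes. For a large absolute constant $C$, take
$$\tau^2=\min\Big\{L'\underline\lambda\sigma^2,\ \frac{L'\Delta}{C\log(2+\overline\lambda LN)}\Big\}.$$
This choice does not depend on the run. Then (A1) and (A2) hold. The noise is centered and has norm $\tau/\sqrt{L'\lambda_n}\le\sigma$, so (A3) holds. Finally, $\eta\tau\le\|\nabla F(z_n)\|\le2\tau\le\sigma$. This proves (1) and the bound $\|g_n\|\le2\sigma$. ∎

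### 7.5 Proof of Theorem 2

Use the normalization (10), and write $\lambda$ for the normalized stepsize. By the choice of $C_0$, we may assume that $\lambda$ exceeds any given absolute constant, and in particular that $\lambda\ge4$.

Apply Lemma 10 with $h_n=0$. Put $s_k=\mu_kP_k$ and
$$H_n=\sum_{k\le n}\min\{s_k,s_k^2\}.$$
Answer query $n$ with the value $f_n+H_{n-1}$ and the gradient $-u_n$. On an arc of length $\ell$, $H$ increases by at most $\min\{\ell,\ell^2\}\le91^2D^2$. The data are therefore $2\cdot10^4$-compatible.

Let $t_k$ be the largest $t\le k$ with $s_{k-t+1}+\dots+s_{k-1}\le1/10$, and put $i=k-t_k+1$. By Lemma 10(a),
$$\|p_i+t_k\lambda u_i\|\ge\tfrac{\sqrt3}2t_k\lambda .$$
The kicks $i,\dots,k$ have directions within $1/10$ of $u_i$, and the slides between them change $p$ by at most $1/10$. Hence $P_k\ge t_k\lambda/2$.

Write $\varphi_k=\varphi(P_k,\mu_k)$. We always have $\varphi_k\le\log(1+s_k)\le\sqrt{s_k}$. If $s_k\le P_k/2$, we also have $\varphi_k\le2s_k/P_k$, while otherwise $s_k>\lambda/4$. Consequently,
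$$\varphi_k\le\frac{4s_k}{\sqrt\lambda}\quad\text{if }s_k>1,\qquad\varphi_k\le\frac{4s_k}{\lambda t_k}\quad\text{if }s_k\le1 .$$

Let $\tilde s_k=\min\{s_k,1\}$ and $s_k^*=\max_{t\le k}t^{-1}\sum_{i=k-t+1}^k\tilde s_i$. The indices with $t_k=k$ contribute at most $2$ to $\sum\tilde s_k$. For every other index, the maximality of $t_k$ gives $1/t_k\le10s_{k-1}^*$.

The discrete Hardy–Littlewood maximal inequality states that $\sum_{k\le n}(s_k^*)^2\le C\sum_{k\le n}\tilde s_k^2$. With the Cauchy–Schwarz inequality, it yields
$$\sum_{k\le n}\varphi_k\le C\lambda^{-1/2}(1+H_n).$$

For large $C_0$, Lemma 10(c) now gives $f_{n+1}+H_n\ge-C\log(2+\lambda N)$. Extend the data by Lemma 9. In the original variables, take $\tau^2=cL\Delta/\log(\lambda LN)$ in (10). The problem is admissible, and all gradients at the iterates have norm $\tau$. It uses at most $4+\lambda LN/L_0\le\lambda LN$ coordinates. ∎

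### 7.6 Proofs of Proposition 3 and Corollary 4

Let $x_k$ be the query point of block $k$, and let $G_k=\nabla F(x_k)$. Write the mean stochastic gradient of the block as $G_k+\bar\xi_k$, so that $\mathbb E\|\bar\xi_k\|^2\le\sigma^2/B_k$.

Put $s_k=2L(x_{k+1}-x_k)$ and $s_0=0$. By (MM),
$$s_k=\beta_ks_{k-1}-G_k-\bar\xi_k,\qquad0\le\beta_k\le1/4 .$$
Smoothness and Young's inequality give
$$2L\big(F(x_{k+1})-F(x_k)\big)\le\langle G_k,s_k\rangle+\tfrac14\|s_k\|^2\le\tfrac18\|s_{k-1}\|^2-\tfrac38\|s_k\|^2+\|\bar\xi_k\|^2 .$$
Summing over the complete blocks yields $\sum\|s_k\|^2\le8L\Delta+4\sum\|\bar\xi_k\|^2$. The recursion then gives $\mathbb E\sum\|G_k\|^2\le C(L\Delta+\sigma^2/B)$. There are $\lfloor\log_4(1+3N/B)\rfloor\ge c\log(1+N/B)$ complete blocks, which proves Proposition 3.

For the upper bound in Corollary 4(i), the choice $\mu_n\equiv1$, $h_n\equiv0$ is SGD, for which $\mathbb E[\mathcal G_N]\le2\Delta/(\lambda N)+\lambda L\sigma^2$ by [2]. The logarithmic term follows from Proposition 3 with $B=\lceil\sqrt{N/(\lambda L)}\rceil$. This choice satisfies $\sigma^2/B\le L\Delta$ and $N/B\ge\sqrt{\lambda LN}/2$.

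For the lower bound, let $\tau^2=2\Delta/(3\lambda N)$. Take a noiseless function of one variable whose derivative equals $-\tau$ up to the point $\lambda N\tau$ and then increases at rate $L$. Its gap is $\tau^2(\lambda N+1/(2L))\le\Delta$, and all iterates lie in its affine part. The minimax error is thus at least $\tau^2$. Combining this with Theorem 1 proves (i).

Part (ii) follows from Theorem 2 and from Proposition 3 with $B=1$. ∎

### 7.7 Proof of Corollary 5

By compactness, the arrays $(\mu_{n,i},h_{n,i})_{n\le N}$ converge along a sequence $i_1<i_2<\cdots$ to a scalar schedule satisfying (R1) and (R2). Let $F$, $\xi_n$ and $z_n$ be the objective, noise and iterates that Theorem 1 gives for this schedule in $\mathbb R^{6N}$.

Let $Q_k$ be an isometry that spreads each coordinate, with entries $k^{-1/2}$, over its own set of $k$ coordinates among $i_k,i_{k+1},\dots$. The objective $F(Q_k^{\mathsf T}z)$ with noise $Q_k\xi_n$ is admissible. Denote its iterates by $z_n^{(k)},w_n^{(k)}$.

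For each of the finitely many noise outcomes, induction on $n$ shows that
$$\sqrt k\,\|z_n^{(k)}-Q_kz_n\|_\infty\to0,\qquad\sqrt k\,\|w_n^{(k)}-Q_kw_n\|_\infty\to0 .$$
Indeed, the coefficients converge uniformly on the coordinates in use. The gradient entries are $O(k^{-1/2})$, so the AMSGrad factors converge uniformly to $1$. The gradient norms therefore converge, and (1) holds for large $k$ with $c$ halved. ∎

### 7.8 Proof of Theorem 7

Let $x_k$ be the query point of block $k$. Write $G_k=\nabla F(x_k)$, $\bar g_k=G_k+\bar\xi_k$ and $s_k=L(x_{k+1}-x_k)$.

**Step I: descent.** Each entry of $s_k$ lies between $0$ and the corresponding entry of $-\bar g_k$. Thus $\langle\bar g_k,s_k\rangle\le-\|s_k\|^2$, and smoothness gives
$$L\big(F(x_{k+1})-F(x_k)\big)\le-\tfrac14\|s_k\|^2+\|\bar\xi_k\|^2 .$$
Put $Z=\sum_{k\le K}(2\|s_k\|+\|\bar\xi_k\|)$. Summation and the Cauchy–Schwarz inequality yield
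$$\mathbb E Z^2\le K\big(32L\Delta+34K\sigma^2/B\big).\tag{12}$$

**Step II: a balance in each coordinate.** Let $e_k$ be the value of $(w-x_k)/(\lambda B)$ at the start of block $k$, and let $v_k=e_k-\bar g_k$. Then $e_1=0$ and $|e_{k+1}|\le|v_k|$. We claim that, entrywise,
$$|v_k|\le|e_k|-|\bar g_k|+2|s_k|.$$
Fix a coordinate and drop the indices.

- If $s=-\bar g$, the claim is the triangle inequality.
- If $v\bar g\ge0$, then $|e|=|v|+|\bar g|$.
- In the remaining case the projection equals $w$, so $|s|=L\lambda B|v|\ge|v|$. Hence $|v|+|\bar g|\le|e|+2|v|\le|e|+2|s|$.

Summing over $k$ gives $\sum_k|\bar g_k|\le2\sum_k|s_k|$. Therefore
$$\Big\|\sum_{k\le K}|G_k|\Big\|\le Z.\tag{13}$$

**Step III: the two rates.** Let $\tau=\min_{k\le K}\|G_k\|$, which we may assume positive. By (13),
$$K\tau\le\sum_k\|G_k\|_1\le\sqrt d\,Z .$$

For the dimension-free bound, group the indices $k$ by the value of $\lfloor\tau^{-1}\sum_{i<k}\|s_i\|\rfloor$. Since $Z\ge\tau$, there are at most $1+Z/(2\tau)\le3Z/(2\tau)$ groups. Within a group $\|G_k-G_l\|\le\tau$, and so $\langle|G_k|,|G_l|\rangle\ge\tau^2/2$. All other such inner products are nonnegative. By (13) and the Cauchy–Schwarz inequality for the group sizes,
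$$Z^2\ge\frac{\tau^2}{2}\cdot\frac{K^2}{3Z/(2\tau)},\qquad\text{that is,}\qquad\tau^3\le\frac{3Z^3}{K^2}.$$

Hence $\mathcal G_N\le\tau^2\le\min\{d,3K^{2/3}\}\,Z^2/K^2$. Taking expectations and using (12) completes the proof. ∎
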